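# Faces and generators of $k$-PSD closures: universality and its exact range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-PSD closure $\mathcal S^{n,k}_+$ consists of the real symmetric $n\times n$ matrices whose $k\times k$ principal submatrices are positive semidefinite. Its extreme rays are known for $k=2$ and $k=n-1$, where they are described through the ranks of these submatrices. We study the values in between. For each $k\ge4$ we classify the faces that occur as $n$ varies: they are exactly the linear sections of products of $k\times k$ PSD cones. This fails for $k=3$. We then show that, for large $n$, the extreme rays with prescribed ranks can encode an arbitrary system of polynomial equations and strict inequalities whenever $4\le k\le n-4$. This range is exact: outside it, extreme rays with cyclotomic entries are dense in every rank pattern.

## 1. Introduction

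A semidefinite program has the form
$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (i=1,\dots,m),\ X\in\mathcal S^n_+\},$$
where $\mathcal S^n_+$ is the cone of real positive semidefinite (PSD) matrices of order $n$. A standard relaxation tests positivity only on small principal submatrices.

**Definition 1** ([5]). For $2\le k\le n$, the *$k$-PSD closure* $\mathcal S^{n,k}_+$ is the cone of symmetric matrices of order $n$ whose principal submatrices of order $k$ are PSD. A *generator* is a matrix spanning one of its extreme rays.

Most work on this cone measures its size. Its distance from $\mathcal S^n_+$ is estimated in [5, 6], and the spectra of its members are studied in [2, 6, 9]. Song and Parrilo [15] bound the number of small PSD constraints that an approximation needs.

Less is known about its faces, although these are the optimal sets of linear objectives. Gouveia, Kovačec and Saee [8] found the generators for $k=n-1$. Bhardwaj, Narayanan and Pathapati [4] gave another proof, settled $k=2$, and raised the question of how the generators change with $k$. For intermediate $k$ they showed that
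$$G(n,k)=\tfrac{k}{k-1}\mathbb I-\tfrac1{k-1}\mathbf 1\mathbf 1^\top$$
is a generator. Their characterizations use the ranks of principal submatrices and, for $k=n-1$, the sign of the determinant.

We ask which cones occur as faces, and how complicated the generators with given ranks can be. The second answer is a universality theorem in the sense of Mnëv [11], in the form used by Lafforgue [10]. Boege [7] proved a related result for almost-principal minors. Mnëv's theorem already makes the rank patterns of PSD matrices of rank three complicated, but those matrices are never generators. The difficulty is to impose arbitrary equations while keeping local positivity and extremality.

Section 2 states the results, Section 3 collects notation and lemmas, and Section 4 contains the proofs.

## 2. Main results

**Theorem 1.**

1. Let $k\ge4$. A convex cone is linearly isomorphic to a face of $\mathcal S^{n,k}_+$ for some $n$ if and only if it is linearly isomorphic to $\mathcal L\cap(\mathcal S^k_+)^m$ for some $m$ and some linear subspace $\mathcal L$.
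2. This fails for $k=3$: no face of any $\mathcal S^{n,3}_+$ is isomorphic to $\mathcal S^3_+\times\mathbb R_+$.

By comparison, every face of a PSD cone is again a PSD cone.

**Corollary 2.** Let $k\ge4$. Every nonempty compact set defined by finitely many $k\times k$ linear matrix inequalities, and in particular every polytope, is affinely isomorphic to the optimal set of some problem
$$\min\{\langle C,X\rangle:\ x_{11}=1,\ X\in\mathcal S^{n,k}_+\}.$$

**Definition 2.** The *type* of $X\in\mathcal S^{n,k}_+$ assigns to each $I\subseteq[n]$ with $|I|\le k$ the rank of the principal submatrix $X_I$. For a prescribed list of ranks $\tau$, let $R(\tau)$ be the set of matrices in $\mathcal S^{n,k}_+$ of type $\tau$.

A *basic set* is a subset of $\mathbb R^d$ defined by finitely many polynomial equations and strict inequalities with integer coefficients. Two sets are *$\mathbb Q$-isomorphic* if there are mutually inverse maps between them given by rational functions over $\mathbb Q$ with nonvanishing denominators. Matrices $X$ and $DXD$, with $D$ diagonal and invertible, are *diagonally congruent*.

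**Theorem 3.** Let $\Sigma$ be a basic set.

1. There is $n_0$ such that, whenever $n\ge n_0$ and $4\le k\le n-4$, some type $\tau$ has the following properties:
   - every member of $R(\tau)$ is a generator of $\mathcal S^{n,k}_+$;
   - $R(\tau)$ is $\mathbb Q$-isomorphic to an open subset of some $\Sigma\times\mathbb R^N$ that contains $\Sigma\times\{0\}$.
2. If $k\ge4$ is fixed and $n$ is large, the fibres of the map $R(\tau)\to\Sigma$ can be made the diagonal congruence classes. The generators of type $\tau$, modulo diagonal congruence, then form a space homeomorphic to $\Sigma$.

Call a number *cyclotomic* if it lies in a field generated by roots of unity.

**Theorem 4.** If $k\le3$ or $k\ge n-3$, every generator of $\mathcal S^{n,k}_+$ is a limit of generators of the same type with cyclotomic entries.

**Corollary 5.**

1. For all sufficiently large $n$, every type of generator of $\mathcal S^{n,k}_+$ has a cyclotomic representative if and only if $\min(k,n-k)\le3$.
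2. Deciding whether a prescribed type is the type of a generator is $\exists\mathbb R$-hard for each fixed $k\ge4$. The same holds for $k=n-4$, with the type given by listing the singular submatrices and their ranks.

Thus no further value of $k$ can be added to Theorem 3(1).

## 3. Preliminaries

### 3.1 Notation

Principal submatrices are called *blocks*. We write $\mathbb R^I$ for the vectors in $\mathbb R^n$ supported on $I$, and regard $\ker X_I$ as a subspace of it. For a symmetric bilinear form $Q$, put $Q[v]=Q(v,v)$. A form or matrix is *Lorentzian* if it is nonsingular with exactly one negative eigenvalue. Diagonal congruence preserves $\mathcal S^{n,k}_+$, its generators and their types.

### 3.2 Preliminary lemmas

The first lemma specializes the description of the faces of a spectrahedron.

**Lemma 6** (Ramana and Goldman [12]). The smallest face of $\mathcal S^{n,k}_+$ containing $X$ has linear span
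$$\{Z:\ \ker X_I\subseteq\ker Z_I\text{ for all }|I|\le k\}.$$
Its relative interior consists of the $Z\in\mathcal S^{n,k}_+$ for which all these kernels are equal. Every face is exposed.

The kernels vary continuously on $R(\tau)$. Hence the generators form an open subset of $R(\tau)$.

**Lemma 7.** Let $X\in\mathcal S^{n,k}_+$ and $|I|\le k$. A vector of $\ker X_I$ with fewer than $k$ nonzero entries lies in $\ker X$. If $\dim\ker X_I\ge2$, then $\ker X_I\subseteq\ker X$.

*Proof.* Adjoin any index $j$ to the support of such a vector $v$. The resulting block is PSD and $X[v]=0$, so $(Xv)_j=0$. For the second claim, apply this to a reduced echelon basis of $\ker X_I$. ∎

For a symmetric matrix $X$, let $L$ be its range and put $L_S=L\cap\mathbb R^S$. The *inverse form* on $L$ is $Y(Xv,Xv')=v^\top Xv'$. If $X$ is nonsingular, then $Y=X^{-1}$.

**Lemma 8.** If $S=[n]\setminus I$, then
$$\dim\ker X_I=\dim(\ker X\cap\mathbb R^I)+\operatorname{nullity}(Y|_{L_S}).\tag{1}$$
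If $X$ is Lorentzian, then $X_I$ is PSD exactly when $Y_S$ is not positive definite. Every singular block of a Lorentzian matrix is PSD of nullity one.

*Proof.* The Euclidean orthogonal complement of $L_S$ is $\ker X+\mathbb R^I$. Therefore $v\mapsto Xv$ maps $\ker X_I$ onto the radical of $Y|_{L_S}$, which gives (1).

In a Lorentzian space, the orthogonal complement of a negative vector is positive definite. That of a nonzero null vector is PSD with a one-dimensional radical. The remaining claims follow, because the columns $Xe_i$, $i\in I$, span the $Y$-orthogonal complement of $\mathbb R^S$ and have Gram matrix $X_I$. ∎

**Lemma 9** (Blekherman, Dey, Shu and Sun [6]). Let $3\le k\le n-2$. A nonsingular matrix in $\mathcal S^{n,k}_+$ whose blocks of order $k$ are all singular is diagonally congruent to $G(n,k)$.

The next normal form adapts the reduction to additions and inversions in [1].

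**Lemma 10.** Let $\Sigma$ be a basic set. For every large integer $s$, it is $\mathbb Q$-isomorphic to the real solution set of $O(s)$ constraints of the forms
$$x_a+x_b+x_c=3,\qquad x_ax_b=1,\qquad x_a>1.\tag{2}$$
The variables within a constraint are distinct, every variable occurs in a product constraint, and all solutions satisfy $|x_a-1|=O(2^{-s})$.

*Proof.* Work with $\xi=x-1$. Two product constraints copy a variable, and a sum constraint on three copies gives the value $\xi=0$. Sum constraints then give negation, addition and halving. A product constraint computes the involution $\iota(\xi)=-\xi/(1+\xi)$, and
$$\iota(\xi)+\iota(-\xi)=2\iota(-\xi^2).$$
This gives squaring, and hence multiplication. In each operation the auxiliary variables are rational functions of the inputs, and any real solution has the intended output. For inputs of small size $\delta$, the solution exists and has size $O(\delta)$.

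Replace $\Sigma$ by its image under $z\mapsto(z,1)/(1+|z|^2)$, which is a bounded basic set. Introduce $\varepsilon$ with $\varepsilon>0$ and $\varepsilon=2^s\varepsilon^2$, using one squaring and $s$ doublings. Then $\varepsilon=2^{-s}$. Represent $y\in\Sigma$ by $\varepsilon y$, homogenize the defining polynomials with $\varepsilon$, and evaluate them by the operations above. Impose the required signs on the outputs. All intermediate values are $O(\varepsilon)$. Finally, adjoin an inverse for each variable. ∎

## 4. Proofs

### 4.1 Proof strategy

For $k\ge4$, Lemma 7 turns a dependence within a block of order three into a dependence between whole columns. A face can therefore force its members to be Gram matrices of a fixed vector configuration under a variable, indefinite form. We make certain $k$-subsets of the configuration tangent to the null cone. These tangencies force chosen vectors to have equal length, which is enough to encode any linear section. This proves Theorems 1(1) and 3(2). For $k=3$, the Sylvester–Gallai theorem gives an obstruction.

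When $k$ is close to $n$, Lemma 8 replaces blocks of order $k$ by blocks of order $n-k$ of the inverse. Minors of order four can express addition and inversion. Minors of order three give only monomial relations after a change of variables.

### 4.2 A configuration that forces equal lengths

Fix $k\ge4$ and put
$$\nu=(4,\dots,4,5-4k)^\top\in\mathbb R^k,\qquad J=\big(|\nu|^{-2}\mathbb I-\mathbf 1\mathbf 1^\top\big)^{-1},$$
$$q(\gamma)=-\gamma^\top J^{-1}\gamma=(\mathbf 1^\top\gamma)^2-|\gamma|^2/|\nu|^2.$$
The matrix $J$ is Lorentzian. Its proper blocks are positive definite, since $J^{-1}$ has negative diagonal. The matrix $J+\gamma\gamma^\top$ has at least $k-1$ positive eigenvalues and determinant $(1-q(\gamma))\det J$. It is therefore Lorentzian, singular PSD, or positive definite according as $q(\gamma)<1$, $q(\gamma)=1$, or $q(\gamma)>1$.

We have $q(\nu)=0$. If $\nu_S$ retains only the coordinates in a nonempty proper subset $S\subset[k]$, then $|\mathbf 1^\top\nu_S|\ge3$, so
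$$q(\nu_S)>0.\tag{3}$$

Let $\nu'$ be $\nu$ with its coordinates reversed. The form $q$ is negative definite on the $q$-orthogonal complement of $\nu,\nu'$. Let $B$ be the isometry of $q$ that fixes this complement, doubles $\nu$ and halves $\nu'$. If $q(\gamma)=1$, then $\gamma$ has a nonzero $\nu$-component, so $2^{-h}B^h\gamma$ tends to a nonzero multiple of $\nu$.

Solving for the $\nu$-component shows that rational points are dense in the irreducible quadric $q=1$. Choose a finite set $\Omega$ of them such that every polynomial of degree at most two vanishing on $\Omega$ is a multiple of $q-1$. Each $B^h\Omega$ has the same property.

Now let $W$ be a vector space with a basis containing a vector $w$. Let $U\subset W$ be a finite spanning set whose members have nonzero $w$-coordinate. Put $V=W\oplus\mathbb R^k$, and let $c_1,\dots,c_k$ be the standard basis of the second summand.

A *frame* is a tuple $(c_1+g_1,\dots,c_k+g_k)$ with $g_i\in W$. Its *profile* is the vector of $w$-coordinates of the $g_i$. It is a *$u$-frame* if $g_i=\gamma_iu$ with $q(\gamma)=1$. Given a list of frames, a *mixed set* takes the $i$th member of some listed frame for each $i$, without using the same frame throughout.

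We build the list successively. For each $u\in U$, add $u$-frames with $\gamma\in B^h\Omega$ until the only polynomials of degree at most two vanishing at all their $\gamma$ are the multiples of $q-1$. Whatever $h$ is used at a step, some choice of $\gamma$ lowers the dimension of the space of vanishing polynomials, so this terminates. Afterwards we may add *extra frames*, whose profiles have the form $2^h\nu$.

Take $h$ sufficiently large at each step. A mixed set involving the newest frame has profile $2^h(c\nu_S+o(1))$, where $c\ne0$ and $S$ is nonempty and proper. By (3), we can ensure that
$$q(\omega)>1\quad\text{for the profile }\omega\text{ of every mixed set}.\tag{4}$$
We can also ensure that different frames have different members.

**Proposition 11.**

1. Let $t>0$, and let $A$ be a form on $W$ with $A[u]=t$ on $U$ and $A[v]\ge tv_w^2$ on $W$. Under $Q=A\oplus tJ$, each $u$-frame has a PSD Gram matrix of rank $k-1$, and each mixed set has a positive definite Gram matrix. Any set of at most $k$ vectors from $W$ and the frames that is neither a listed frame nor a mixed set has a PSD Gram matrix. If $A\succ0$, its rank is the dimension of the span of the set.
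2. Conversely, suppose a form $Q$ on $V$ has singular Gram matrices on the listed $u$-frames and nonsingular ones on the mixed sets. Then $Q=A\oplus tJ$, where $t\ne0$ and $A[u]=t$ on $U$.

*Proof.* (1) A $u$-frame has Gram matrix $t(J+\gamma\gamma^\top)$. The Gram matrix of a mixed set dominates $t(J+\omega\omega^\top)$, so (4) applies. Each remaining set projects into a proper coordinate subspace of $\mathbb R^k$, on which $J$ is positive definite.

(2) Let $N$ be the Gram matrix of $c_1,\dots,c_k,u$. By Cauchy–Binet, the Gram determinant of $(c_i+\gamma_iu)_i$ is $\operatorname{adj}(N)[(-\gamma,1)]$. This polynomial in $\gamma$ must be a multiple of $1-q$. Hence $\operatorname{adj}(N)=\mu(J^{-1}\oplus1)$ for some $\mu$.

A set mixed from two $u$-frames shows that $\mu\ne0$. Thus $N=t(J\oplus1)$ with $t\ne0$. The Gram matrix of the $c_i$ determines $t$, so $t$ is independent of $u$. Since $U$ spans $W$, the claim follows. ∎

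Call a list of vectors *reachable* if it can be ordered to start with a basis of $V$, with each later vector a linear combination of two earlier ones. These three-term relations span all relations of the list. A symmetric matrix annihilating them is therefore the Gram matrix of the list under a form on $V$.

The frames become reachable after adding finitely many vectors of $W$. It suffices to add the basis of $W$, the differences between corresponding members of frames, and the partial sums of their coordinate expansions.

### 4.3 Proof of Theorem 1(1) and Corollary 2

A face is the intersection of $\mathcal S^{n,k}_+$ with the span of that face. The injective map $X\mapsto(X_I)_{|I|=k}$ identifies it with a section of a product of copies of $\mathcal S^k_+$.

Conversely, let $K$ be a nonzero such section. It is pointed, so its span has coordinates $x_1,\dots,x_d$ that are nonnegative on $K$. Write
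$$K=\Big\{x:\ A_0(x)=\sum_{j=1}^dx_jA_j\succeq0\Big\},$$
where $A_0(x)$ is a block diagonal form, with blocks of order $k$, on a space $W_0$ with basis $(e_a)$. Put $t(x)=\sum_jx_j$. Adjoin basis vectors $f_1,\dots,f_d,w$ to obtain $W$, and set
$$A(x)=A_0(x)\oplus\operatorname{diag}(x_1,\dots,x_d,t(x)).$$
Let $\Pi$ consist of $0$, the vectors $\pm\delta e_a$ and the vectors $\delta(e_a+e_b)$. Choose $\delta>0$ so small that $A_j[p]<1$ for all $j$ and all $p\in\Pi$. Let $U$ consist of $w$ and all vectors
$$\frac1{\sqrt2}\Big(p+w+\sum_j\pm\sqrt{1-A_j[p]}\,f_j\Big),\qquad p\in\Pi.$$
Then $U$ spans $W$, and $A(x)[u]=t(x)$ on $U$.

We claim that every form $A'$ with a constant value $t$ on $U$ equals some $A(x)$ with $t(x)=t$. Varying the signs gives $A'(f_j,f_l)=0$ for $j\ne l$, and $A'(f_j,p+w)=0$. Comparing $p$ with $-p$ gives $A'(e_a,w)=0$. Put $x_j=A'[f_j]$. The case $p=0$ gives $t=t(x)$. The other cases give $A'[p]=A_0(x)[p]$ on $\Pi$, and these values determine a form on $W_0$. This proves the claim.

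Take a reachable configuration from Section 4.2 that contains the basis of $W$ and has no extra frames. Let $X(x)$ be its Gram matrix under $A(x)\oplus t(x)J$. The map $x\mapsto X(x)$ is linear and injective. If $x\in K$, then $X(x)\in\mathcal S^{n,k}_+$ by Proposition 11(1). The converse holds because the diagonal blocks of $A_0(x)$ are blocks of $X(x)$.

Let $x^0$ be interior to $K$, and let $F$ be the smallest face containing $X(x^0)$. Then $X(K)\subseteq F$. Take $Z$ in the relative interior of $F$. By Lemmas 6 and 7, and because $k\ge4$, the matrix $Z$ annihilates the three-term relations. It is thus a Gram matrix, and it has the same type as $X(x^0)$. Proposition 11(2) and the claim give $Z=X(x)$ for some $x$, necessarily in $K$. Taking closures gives $F=X(K)$. ∎

For Corollary 2, let $K$ be the cone over the given compact set. Take the $x_j$ to be barycentric coordinates of a simplex containing that set in its affine hull. List $w$ first, so that the $(1,1)$ entry of $X(x)$ is $t(x)$, and let $C$ expose $F$. ∎

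### 4.4 Proof of Theorem 1(2)

Suppose $(A,t)\mapsto X(A,t)$ is a linear isomorphism from $\mathcal S^3_+\times\mathbb R_+$ onto a face $F$ of $\mathcal S^{n,3}_+$. Delete any row and column that is identically zero or a fixed multiple of another. This gives an isomorphic face of a smaller closure. By Lemma 7, we may thus assume that no block of order two is singular throughout $F$. Since $\dim F=7$, we have $n\ge4$.

At each point of the relative boundary of $F$, some principal minor of order at most three vanishes without vanishing identically. The boundary points with $A$ singular are Zariski dense in the irreducible cubic $\det A=0$. Hence some block, say $M=X_{\{1,2,3\}}$, has determinant $c\det A$ with $c>0$.

Since $M(0,1)\succeq0$ and the determinant does not depend on $t$, we get $M(0,1)=0$. The identity
$$\det\big(M(A,0)-\lambda M(\mathbb I,0)\big)=c\det(A-\lambda\mathbb I)$$
shows that $A\mapsto M(A,0)$ is an automorphism of $\mathcal S^3_+$. We may therefore assume $M=A$.

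Let $\beta_j(A,t)$ consist of the first three entries of column $j$. It vanishes at $(0,1)$. Apply Lemma 7 to the vectors $a_ie_l-a_le_i$. It shows that $\beta_j(aa^\top,0)$ is parallel to $a$. Being quadratic in $a$, it equals $(\ell_j^\top a)a$ for some $\ell_j\in\mathbb R^3$. Thus $\beta_j=A\ell_j$, and $\ell_i=e_i$ for $i\le3$.

Put $E(A,t)=X(A,t)-(\ell_i^\top A\ell_j)_{ij}$. At $(aa^\top,0)$ this is the Schur complement of a single diagonal entry, padded with zeros, so it lies in $\mathcal S^{n,2}_+$. At $(0,1)$ it equals $X(0,1)$. By linearity, $E(A,t)\in\mathcal S^{n,2}_+$ on the whole cone. Let $P$ be the set of $j$ for which the $(j,j)$ entry of $E$ vanishes identically. These rows of $E$ vanish, and $1,2,3\in P$.

Call a pair $\{i,j\}$ *free* if it lies in no triple whose block is singular throughout $F$. For a free pair, Lemma 6 gives
$$e_ie_j^\top+e_je_i^\top=X(A,t)\tag{5}$$
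for some symmetric $A$ and real $t$. Here $A\ne0$, since $X(0,1)$ has nonzero diagonal. Thus every free pair lies in $\{1,2,3\}$.

Suppose a singular triple contains $i\in P$, and let $v$ be its kernel vector. All three entries of $v$ are nonzero. Row $i$ gives $\ell_i^\top A\sum_jv_j\ell_j=0$ for all $A$, so
$$\sum_jv_j\ell_j=0.\tag{6}$$
If two indices of the triple lie in $P$, the remaining row shows that the third does too.

The $\ell_j$, $j\in P$, define distinct points of the real projective plane, not all collinear. By the Sylvester–Gallai theorem, some line contains exactly two of them. By (6) they form a free pair, which we may take to be $\{1,2\}$. Equation (5) then shows that the first coordinate of $\ell_j$ vanishes for every $j\ne1$. But $\{1,4\}$ is not free, so (6) holds for some $v$ with $v_1\ne0$. This is a contradiction. ∎

### 4.5 Proof of Theorem 3(2)

By Lemma 10, assume that $\Sigma\subset(0,2)^m$ is given by (2), with $m\ge3$. Give $W$ the basis $w,f_a,\bar f_a$ for $a\in[m]$. Let $A(x)$ be diagonal with corresponding entries $1,x_a,2-x_a$. Let $U$ consist of
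$$w,\qquad \tfrac15(3w\pm2f_a\pm2\bar f_a\pm2f_b\pm2\bar f_b)\quad(a\ne b),$$
and of $\tfrac12(w+f_a+f_b+f_c)$ for each sum constraint. Varying the signs shows that a form equal to $1$ on $U$ is diagonal. It follows that these forms are exactly the $A(x)$ with $x$ satisfying the sum constraints.

**The other constraints.** Each gets an extra frame, with profile $\omega=2^h\nu$. The matrix $J+\omega\omega^\top$ is Lorentzian and has the rational null vector $J^{-1}\omega$. In suitable rational coordinates $\alpha,\beta,\dots$ on $\mathbb R^k$, its quadratic form is therefore $2\alpha\beta$ plus a positive definite form in the other coordinates. Let $\alpha_i,\beta_i$ be the coefficients of $\alpha,\beta$.

For $x_ax_b=1$, use $g_i=\omega_iw+\alpha_if_a+\beta_if_b$. For $x_a>1$, use $g_i=\omega_iw+(\alpha_i-\beta_i/2)f_a$. Apart from the positive definite summand, the Gram matrices under $A(x)\oplus J$ become
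$$\begin{pmatrix}x_a&1\\1&x_b\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}x_a&1-x_a/2\\1-x_a/2&x_a/4\end{pmatrix}.\tag{7}$$
Their determinants are $x_ax_b-1$ and $x_a-1$.

**The configuration.** Rename the basis of $W$ as $e_1,e_2,\dots$. Start with the vectors $e_a$ and $e_1+e_a$ ($a\ne 1$ in the latter). A *step* adjoins a vector spanning the intersection of two distinct planes, each spanned by two vectors already present.

Every rational direction can be reached in finitely many steps. Within $\operatorname{span}(e_1,e_a,e_b)$ this is von Staudt's construction of arithmetic [13]. A vector $v$ with at least three nonzero entries, among them $v_a$ and $v_b$, spans
$$\operatorname{span}(e_a,v-v_ae_a)\cap\operatorname{span}(e_b,v-v_be_b),$$
so induction on the support applies.

Construct in this way the directions of all differences between corresponding members of frames. Together with the frames, this gives a reachable rational list $p_1,\dots,p_n$, with $p_1=e_1$. Let $X(x)$ be its Gram matrix under $A(x)\oplus J$.

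Let $\tau$ assign rank $k-1$ to the $u$-frames and to the frames of product constraints. To every other set let it assign the dimension of its span. Proposition 11(1) and (7) give $X(x)\in R(\tau)$ for $x\in\Sigma$.

**All matrices of this type.** Let $Z\in R(\tau)$ have columns $z_i$. By Lemma 7, the $z_i$ and the $p_i$ have the same dependent sets of size at most three. We construct a linear map $\varphi:V\to\mathbb R^n$ for which every $\varphi(p_i)$ is a nonzero multiple of $z_i$.

Put $\varphi(e_1)=z_1$. Scale the column of each other $e_a$ so that the requirement also holds for $e_1+e_a$. The requirement passes through each step, because the two planes remain distinct among the columns.

Next fix $i$, and take two distinct vectors $p,p'$ of the list in $c_i+W$. The dependence among $p$, $p'$ and the direction $p-p'$ determines $\varphi(c_i)$ so that the requirement holds for both. A further member $p''\in c_i+W$ off their affine line spans
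$$\operatorname{span}(p,p''-p)\cap\operatorname{span}(p',p''-p'),$$
so it satisfies the requirement too. Such a member exists because $U$ contains independent vectors. Members on the line are then handled using $p$ and $p''$.

Write $z_i=d_i\varphi(p_i)$ and $D=\operatorname{diag}(d_i)$, so $d_1=1$. Then $D^{-1}ZD^{-1}$ annihilates all relations of the list, and is a Gram matrix. Proposition 11(2) and (7) now give
$$Z=t\,DX(x)D,\qquad t>0,\quad x\in\Sigma.$$

The minimal relations with at most three terms connect all indices. By Cramer's rule, the corresponding blocks of $Z$ determine the ratios $d_i/d_j$ rationally. Hence $D$, $t$ and $x$ are unique and are rational functions of $Z$. This gives a $\mathbb Q$-isomorphism
$$R(\tau)\cong\Sigma\times\mathbb R_{>0}\times(\mathbb R\setminus\{0\})^{n-1},$$
whose fibres over $\Sigma$ are the diagonal congruence classes. A translation of the last $n$ coordinates puts it in the stated form.

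**Extremality.** Suppose $Z=tDX(x')D$ has the same block kernels as $X(x)$. The short relations force $D=\mathbb I$. The first matrix in (7) has kernel vector $(1,-x_a)$, or equivalently $(-x_b,1)$, so $x'_a=x_a$ and $x'_b=x_b$. Every variable occurs in a product constraint, and thus $Z=tX(x)$. By Lemma 6, $X(x)$ is a generator.

Appending zero rows and columns gives the result for every larger $n$. ∎

### 4.6 Proof of Theorem 3(1)

It suffices to treat $k=n-4$ for all $n$ beyond some $n_1$. Appending zeros then covers every $k\ge n_1-4$ and every $n\ge k+4$. Section 4.5 covers the finitely many smaller $k$.

Start from (2). For each original variable $x_a$, adjoin variables $x_{a'},x_{a''}$ with
$$x_ax_{a'}=1,\qquad x_{a''}=(3-2x_{a'})^2.\tag{8}$$
Replace each inequality $x_a>1$ by $x_{a'}<1$. We use this system only with positive variables, where it is equivalent to the original one.

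**Two determinants.** We encode a number $x$ by the off-diagonal entry $(2x-3)/3$ of a matrix with unit diagonal, and call $x$ the *label* of that edge. The label $1$ corresponds to the entry $-1/3$ of $G(n,4)$.

Let $T(x,x';z)$ be the complete graph on four vertices with two opposite edges labelled $x,x'$ and the other four labelled $z$. Its determinant is a positive constant times
$$(3-x)(3-x')\big(xx'-(3-2z)^2\big).\tag{9}$$
Let $T'(x,x',x'')$ have its three pairs of opposite edges labelled $x,x',x''$. Its determinant is a positive constant times
$$(x+x'+x''-3)(3+x-x'-x'')(3-x+x'-x'')(3-x-x'+x'').\tag{10}$$
Both formulas follow by using the eigenvectors of the symmetries of the labelling.

**The graph.** Build a labelled graph $\Gamma$ as follows. Edges assigned the fixed label $1$ are called *constant*.

1. Take a disjoint four-vertex graph for each constraint. Use $T'(x_a,x_b,x_c)$ for a sum, $T(x_a,x_b;1)$ for a product, $T(x_{a''},1;x_{a'})$ for the second equation in (8), and $T(x_{a'},1;1)$ for an inequality.
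2. For each variable $x$, take a new *master edge* labelled $x$. For each occurrence of $x$ in step 1, take a new *link edge* labelled $1/x$. Join both ends of the link edge, by constant edges, to both ends of the occurrence and both ends of the master edge.
3. For each nonconstant edge, add two nonadjacent new vertices, each joined to both its ends by constant edges.
4. For each constant edge built so far, add four new vertices joined to both its ends. Add any number of padding vertices. Join all vertices introduced in this step into a clique $C$. All edges in this step are constant.

Without padding there are $n_1=O(s)$ vertices. Each vertex outside $C$ has at least eight neighbours in $C$. The four-cliques of $\Gamma$ are the graphs in step 1, two copies of $T(x,1/x;1)$ for each link edge, and constant cliques meeting $C$.

Let $\mathcal T$ consist of all four-cliques except those encoding inequalities. Put $k=n-4$. Let $\tau$ assign rank $k-1$ to the complements of members of $\mathcal T$, and full rank to all other sets of size at most $k$.

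**Every $X\in R(\tau)$ is Lorentzian.** Choose seven vertices of $C$. The block on the other vertices is positive definite. Its Schur complement $M$ lies in $\mathcal S^{7,3}_+$. The blocks of $M$ of order two are nonsingular, and those of order three are singular.

Consider a block $M'$ of order five. It cannot have rank three, since its principal minors of that order vanish. Suppose it has rank four. Then it has at most one negative eigenvalue, by interlacing in a nonsingular block of order four. Its kernel vector has at least three nonzero entries. Formula (1), applied to the three pairs among three such indices, gives three distinct null lines of the inverse form in one plane. That plane is totally null, which requires two negative eigenvalues. So rank four is impossible as well.

By Lemma 9, $M'$ therefore has rank two or is diagonally congruent to $G(5,3)$. Blocks sharing four indices fall under the same alternative, because $G(4,3)$ is nonsingular. Hence all do.

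In the first case, all principal minors of $M$ of orders three and four vanish. Then $M$ has rank two and $X$ has rank $k-1$, contrary to $\tau$. In the second case, $M$ scaled to unit diagonal has off-diagonal entries $\pm1/2$ with negative product on every triangle. It is then diagonally congruent to the Lorentzian matrix $G(7,3)$, so $X$ is Lorentzian.

By Lemmas 7 and 8, inversion now identifies $R(\tau)$ with the set of Lorentzian matrices $Y$ satisfying
$$\det Y_S=0\quad(S\in\mathcal T),\qquad \det Y_S<0\quad(|S|=4,\ S\notin\mathcal T).\tag{11}$$

**Every such $Y$ encodes a point of $\Sigma$.** Let $K$ be a constant six-clique. If $Y_K$ were singular, it would be PSD of nullity one. A four-subset omitting an index in the support of its kernel would then be nonsingular, contrary to (11). Thus Lemma 9 shows that $Y_K$ is diagonally congruent to $G(6,4)$.

Scale $Y$ to unit diagonal. Every triangle in a constant six-clique has entries $\pm1/3$ with negative product. Change signs so that all off-diagonal entries within $C$ are $-1/3$. The entries from an outside vertex to its neighbours in $C$ then have a common sign, which we make negative. By step 4, every constant edge now has entry $-1/3$.

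The entry of a nonconstant edge $ij$ lies in $[-1,1]$, because the edge belongs to a member of $\mathcal T$. It is not $1$. Otherwise $e_i-e_j$ would be a kernel vector of the block formed with the two vertices from step 3, and that block is nonsingular. So the numbers encoded by these entries lie in $[0,3)$.

By (9), the link edges force all occurrences of a variable to encode the same number, which lies in $(1/3,3)$. Formula (9) then gives the product constraints, the equations (8) and the inequalities. For an original variable, (8) gives $(3-2/x_a)^2<3$, and hence $x_a<5/3$. The last three factors of (10) are therefore positive, so the sum constraints hold too.

Thus $Y=tDY^\circ D$, where $t>0$, $d_1=1$, and $Y^\circ$ is determined by a point of $\Sigma$ and its entries on the nonedges of $\Gamma$. These parameters are rational functions of $Y$, since $d_i/d_j=y_{il}/y_{jl}$ on constant triangles. For all values of the parameters, the equations in (11) hold. The remaining conditions are open. So $R(\tau)$ is $\mathbb Q$-isomorphic to an open subset of $\Sigma\times\mathbb R^N$.

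**Every point of $\Sigma$ occurs.** Put $\eta=1/(2n_1)$. Choose $s$ so large that all labels are within $\eta/4$ of $1$ on $\Sigma$. This is possible because $n_1=O(s)$, whereas the deviations are $O(2^{-s})$. Give every nonedge the entry $-1/3-\eta$.

Then $\mathbf 1^\top Y^\circ_S\mathbf 1<0$ for every four-set $S\notin\mathcal T$. Moreover,
$$Y^\circ+(\tfrac13+\eta)\mathbf 1\mathbf 1^\top=\tfrac43\mathbb I+\eta\mathbf 1_C\mathbf 1_C^\top+E,$$
where $E$ is supported on the $n_1$ nonpadding vertices and has entries of absolute value at most $2\eta$. Thus $\|E\|\le1$, and the right side is positive definite. It follows that $Y^\circ$ is Lorentzian and satisfies (11). The additional parameters used here are rational and independent of the point of $\Sigma$, so we can translate them to zero.

**Extremality.** Normalize $Y=Y^\circ$, and let $Z$ lie in the span of the smallest face containing $X=Y^{-1}$. For a constant four-clique $S$, the vector $Y\mathbf 1_S$ belongs to $\ker X_{[n]\setminus S}$. Lemma 6 gives $(ZY\mathbf 1_S)_l=0$ for all $l\notin S$.

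Given $j\ne l$, choose a constant five-clique containing $j$ and avoiding $l$. The indicator vectors of its four-subsets span its coordinate space, so $(ZY)_{lj}=0$. Hence $ZY$ is diagonal. Symmetry of $YZY$ makes its diagonal entries equal along the constant edges, which form a connected spanning subgraph. Thus $Z$ is a multiple of $X$. ∎

### 4.7 Proof of Theorem 4

The next lemma extends the familiar description of $3\times3$ correlation matrices by angles (see [3]) to arbitrary diagonal signs.

**Lemma 12.** Every real symmetric matrix $Y$ is a limit of real symmetric cyclotomic matrices in which its vanishing principal minors of order at most three still vanish.

*Proof.* Diagonal scalings can be approximated rationally, so assume $y_{ii}\in\{0,\pm1\}$. Put $\sigma_i=\sqrt{-1}$ if $y_{ii}=-1$, and $\sigma_i=1$ otherwise. For $i\ne j$, write $y_{ij}/(\sigma_i\sigma_j)$ as
$$\tfrac12(z_{ij}+z_{ij}^{-1}),\qquad z_{ij},\qquad\text{or}\qquad 2z_{ij},$$
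according as none, one or both of $y_{ii},y_{jj}$ vanish. Variables equal to zero will be kept zero.

A principal minor of order two vanishes when $z_{ij}^2=1$ in the first case, and when $z_{ij}=0$ in the others. The minor on $\{i,j,l\}$ vanishes under the following conditions.

| Zero diagonal entries | Condition |
|---|---|
| none | $z_{ij}z_{jl}^{\pm1}z_{il}^{\pm1}=1$ for some choice of signs |
| $i$ | $z_{ij}=z_{il}z_{jl}^{\pm1}$ for some sign |
| $i,j$ | $z_{ij}(z_{ij}-z_{il}z_{jl})=0$ |
| all three | $z_{ij}z_{il}z_{jl}=0$ |

It therefore suffices to preserve finitely many relations $\prod z_{ij}^{m_{ij}}=1$ among the nonzero variables. To keep the entries real, also preserve every relation $|z_{ij}|=1$ and every argument lying in $\frac\pi2\mathbb Z$.

The moduli range over a positive torus with a monomial parametrization, so rational moduli are dense. The arguments divided by $\pi$ range over a rational affine space, so rational multiples of $\pi$ are dense. These choices give cyclotomic entries. ∎

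Let $X$ be a generator. It suffices to find cyclotomic $X'$ arbitrarily close to $X$ with
$$\dim\ker X'_I\ge\dim\ker X_I\qquad(|I|\le k).\tag{12}$$
Positive eigenvalues remain positive, so a close enough $X'$ lies in $\mathcal S^{n,k}_+$ and has the same type. It is a generator by the remark after Lemma 6.

The rank of a symmetric matrix is the largest order of a nonzero principal minor. So Lemma 12 settles $k\le3$.

Now let $r=n-k\le3$. A PSD generator has rank one and can be approximated by rational ones with the same support. Otherwise $\operatorname{rank}X>k$, since a nonsingular block of order $\operatorname{rank}X$ has the same signature as $X$. Thus $\kappa=\dim\ker X\le r-1$.

We perturb the range $L$ and the inverse form $Y$, which determine $X$ rationally. By Lemma 7, the second term of (1) can be nonzero only if $|I|=k$ and the first term is zero. It then equals one, and $\dim L_S=r-\kappa$. To obtain (12), it suffices to preserve the first term of (1) and the degeneracy of $Y$ on these subspaces $L_S$.

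**Case $\kappa=0$.** Apply Lemma 12 to $X^{-1}$.

**Case $\kappa=1$.** After diagonal congruence, the kernel is spanned by $\mathbf 1_P$ for some $P\subseteq[n]$, and $Y[e_l]\in\{0,\pm1\}$ for $l\notin P$. Keep these data fixed, and choose $i_0\in P$. The remaining coordinates of $Y$ are
$$Y(e_l,e_m),\qquad h_{li}=Y(e_l,e_i-e_{i_0}),\qquad Y[e_i-e_j]=\pm\rho_{ij}^2,$$
where $i,j\in P$ and $l,m\notin P$. Keep the signs fixed too.

Each relevant $L_S$ has dimension at most two and is spanned by vectors $e_l$ and $e_i-e_j$. A degenerate form on it is plus or minus the square of a linear form. Its degeneracy is therefore ensured by equations of the kinds
$$\rho_{ij}=0,\qquad \rho_{ij}\pm\rho_{jj'}\pm\rho_{ij'}=0,\qquad h_{li}-h_{lj}=\theta\rho_{ij},\qquad Y(e_l,e_m)=\theta,$$
with $\theta\in\{0,\pm1\}$. Preserve all such equations that hold. They define a rational affine space, whose rational points give the approximations.

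**Case $\kappa=2$.** Here $r=3$ and $\dim L=k+1$. By interlacing in a nonsingular block of order $k+1$, the form $Y$ is Lorentzian. Write
$$L=\Big\{v:\sum_iv_ib_i=0\Big\},\qquad b_i\in\mathbb R^2.$$
Call a nonzero vector of $L$ with minimal support a *circuit*. It has at most three nonzero entries, and the relevant lines $L_S$ are spanned by circuits.

Every circuit $v$ has $Y[v]\le0$. Indeed, the columns of $X$ indexed outside its support span its $Y$-orthogonal hyperplane. Some $k$ of them form a basis, so $Y$ is PSD on that hyperplane.

We claim that the matrices $vv^\top$, with one $v$ from each line of null circuits, are linearly independent. Choose $f\in\mathbb R^n$ that is positive on one of the two components of $\{v\in L\setminus\{0\}:Y[v]\le0\}$. Take all null circuits in that component. For $b_i\ne0$, let $H_i$ be the line $b_i^\top p=f_i$ in $\mathbb R^2$. If $v$ has support $\{i,j,l\}$, then
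$$\sum_av_a(f_a-b_a^\top p)=f^\top v>0\qquad\text{for all }p.$$
So $H_i,H_j,H_l$ bound a triangle, and the sign of $v_i$ determines the side of $H_i$ containing $H_j\cap H_l$.

Let $v'$ be another null circuit, with support $\{i,j,m\}$. Then $Y(v,v')<0$. The vector $v'_iv-v_iv'$ is a circuit supported within $\{j,l,m\}$, and its value under $Y$ is $-2v_iv'_iY(v,v')$. This value is nonpositive, so $v_iv'_i<0$. Hence $H_i\cap H_j$ lies strictly between $H_j\cap H_l$ and $H_j\cap H_m$.

Now suppose there is a dependence among the $vv^\top$. A circuit with support of size one or two cannot occur in it, since one of its matrix entries is shared with no other circuit. For the triangles that occur, each off-diagonal entry must cancel. By the preceding paragraph, every vertex of these triangles lies strictly between two other such vertices. This is impossible for a finite nonempty set, and the claim follows.

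Approximate the $b_i$ by rational vectors with the same zeros and parallel classes. This preserves the first term of (1), and the circuits vary continuously. The required equations $Y[v]=0$ have rational coefficients and remain independent. They therefore have rational solutions close to the original form. ∎

### 4.8 Proof of Corollary 5

For (1), combine Theorem 4 with Theorem 3 applied to $\Sigma=\{x:x^3=2\}$. The entries of any matrix of the resulting type generate a field containing $\sqrt[3]2$. This number is not cyclotomic, since $\mathbb Q(\sqrt[3]2)$ is not a normal extension of $\mathbb Q$.

For (2), real solvability of systems of integer quadratic equations is $\exists\mathbb R$-complete [14]. For such a system, Lemma 10 uses polynomially many constraints besides the $s$ doublings. Its deviations are at most $2^{p-s}$, with $p$ polynomial in the input length. A polynomially bounded $s$ therefore suffices, and $\Gamma$ and $\mathcal T$ can be built in polynomial time.

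For fixed $k$, the construction of Section 4.5 has polynomially many frames. The $w$-coordinates in $U$ take at most three values, so $h$ need only increase by a constant at each step. All coordinates thus have polynomial bit length, and the von Staudt constructions have polynomial size.

In both constructions the type is computed without knowing a solution, and it is the type of a generator exactly when $\Sigma\ne\emptyset$. ∎

## References

1. M. Abrahamsen, A. Adamaszek and T. Miltzow, The art gallery problem is $\exists\mathbb R$-complete, *J. ACM* 69 (2022).
2. J. Acevedo, G. Blekherman, S. Debus, S. Lee and C. Riener, Eigenvalues of locally positive semidefinite matrices: non-convexity and geometry, arXiv:2608.15444.
3. W. Barrett, C. R. Johnson and P. Tarazaga, The real positive definite completion problem for a simple cycle, *Linear Algebra Appl.* 192 (1993).
4. A. Bhardwaj, V. Narayanan and A. Pathapati, On generators of $k$-PSD closures of the positive semidefinite cone, arXiv:2405.01208.
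5. G. Blekherman, S. S. Dey, M. Molinaro and S. Sun, Sparse PSD approximation of the PSD cone, *Math. Program.* 191 (2022).
6. G. Blekherman, S. S. Dey, K. Shu and S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, *SIAM J. Optim.* 32 (2022).
7. T. Boege, Incidence geometry in the projective plane via almost-principal minors of symmetric matrices, preprint, 2021.
8. J. Gouveia, A. Kovačec and M. Saee, On sums of squares of $k$-nomials, *J. Pure Appl. Algebra* 226 (2022).
9. K. Kozhasov, On eigenvalues of symmetric matrices with PSD principal submatrices, *J. Symbolic Comput.* (2023).
10. L. Lafforgue, *Chirurgie des grassmanniennes*, American Mathematical Society, 2003.
11. N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *Lecture Notes in Math.* 1346, Springer, 1988.
12. M. Ramana and A. J. Goldman, Some geometric results in semidefinite programming, *J. Global Optim.* 7 (1995).
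13. J. Richter-Gebert, *Perspectives on Projective Geometry*, Springer, 2011.
14. M. Schaefer and D. Štefankovič, Fixed points, Nash equilibria, and the existential theory of the reals, *Theory Comput. Syst.* 60 (2017).
15. D. Song and P. A. Parrilo, On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones, arXiv:2105.02080.
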